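\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\def\rbb{\mathbb{R}}
\def\cbb{\mathbb{C}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Distributed Coherent Quantum Observers with Order-Optimal
Time-Averaged Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies the speed of the distributed coherent quantum observer of
Petersen and Huntington, which estimates a constant plant quadrature using one
parametric amplifier and passive cavities joined by lossless, delay-free links.
Suppose that the $N$ observer elements have linewidths at most $\kappa$, the plant
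coupling is at most $g\leq\kappa$, and the outputs are not amplified. We tune the
chain so that every time-averaged output equals the plant output exactly after a
time of order $N/\kappa+\sqrt N/g$. This order is optimal even for approximate
consensus, for which the original tuning needs a time of order at least
$N^2/\kappa+N/g$. We also show that on any connected network, the least
integrated mean square error of the time averages has order
$\bar d/\kappa+\sqrt N/g$, where $\bar d$ is the mean distance from the element
coupled to the plant.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper strengthens the main theorem of Petersen and Huntington \cite{PH17} by
replacing asymptotic time-averaged consensus with exact time-averaged consensus
after a finite time of optimal order. A coherent quantum observer is a quantum
system whose variables estimate those of a quantum plant with no intervening
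measurement; e.g., see \cite{MJP16}. The direct coupling observers introduced in
\cite{P14} form a closed system together with the plant. Their outputs oscillate
indefinitely, and so it is the time averages of these outputs which are required
to converge.

The paper \cite{P15a} obtains time-averaged consensus in a chain of directly
coupled oscillators, and \cite{P15b} obtains it on any connected graph for a
qubit plant. The paper \cite{PH17} gives an optical version of the chain. One
non-degenerate parametric amplifier (NDPA) realizes the plant and the first
observer element, and the remaining elements are passive cavities. In each of
these papers, the observer Hamiltonian is shown to be positive definite using a
graph Laplacian. This gives an error of order $1/T$ for an averaging time $T$,
but the dependence on the size of the network is not examined. Later work treats
finite moving averages for a single high gain oscillator \cite{P17} and
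discounted mean square costs \cite{VP22}. We are not aware of an earlier result
on exact consensus, or on the best possible speed, for these distributed
observers.

We keep the model of \cite{PH17}. The plant has zero Hamiltonian, the NDPA is the
only active component, and the links have no loss or delay. Since multiplying all
rates by a constant speeds up any observer, we bound the linewidth of each of the
$N$ elements by $\kappa$ and the plant coupling by $g$. We also require output
matrices no larger in norm than those of \cite{PH17}. For $g\leq\kappa$, the
results are as follows.

For the chain, Theorem~\ref{T1} gives an explicit observer in which the average
of every output over any interval of length
\[
T_0=\max\{16\pi N/\kappa,\ 32\sqrt N/g\}
\]
equals the plant output as an operator, and hence for every initial state.
Theorem~\ref{T3} shows that for $N\geq 11$, no tuning reduces this time by more
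than a factor $4e<11$. It also shows that a time of the same order is needed just
to bring every error below $1/2$, and that every tuning covered by the theorem of
\cite{PH17} needs a time of order at least $N^2/\kappa+N/g$ to do so. Thus the
dependence on $N$ improves quadratically in both terms.

For an arbitrary connected graph, Theorems~\ref{T2} and~\ref{T3} determine the
least integrated square of the time-averaged error, averaged over the elements,
up to absolute constants. It has order $\bar d/\kappa+\sqrt N/g$, where $\bar d$
is the mean distance from the first element. Exact consensus is claimed only for
the chain.

Both constructions give up the positive definiteness of the observer Hamiltonian,
and they use several known tools. The chain starts from the Sylvester--Kac matrix
\cite{Kac47}, whose equally spaced spectrum underlies perfect state transfer
\cite{CDEL04}. Commensurate spectra are also used in \cite{Kay17} to spread one
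excitation along a spin chain. We then insert an eigenvalue by a finite
dimensional form of the double commutation method \cite{GT96}. On general graphs,
we use the familiar fact that a staggered potential opens a spectral gap on a
bipartite lattice; e.g., see \cite{Sem84}. The additional difficulty here is to
deliver a full-size signal to every element from a single bounded drive. One of
the lower bounds is a Lieb--Robinson estimate \cite{LR72}, proved with the
exponential weights of \cite{CT73}. A comparable improvement from quadratic to
linear time is known for classical averaging algorithms with memory \cite{Ols17}.

\section{Quantum Linear Systems}
We follow the conventions of \cite{PH17}; see also \cite{JNP08}. An oscillator
has a vector of observables $(q,p)^T$ with $[q,p]=2\imath$. If $x$ stacks these
vectors and the Hamiltonian is $\frac12x^TRx$ with $R$ real and symmetric, then
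\[
\dot x=2\Theta Rx,\quad \Theta=\diag(J,\ldots,J),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Such a system is physically realizable whether or not $R$ is positive definite.

We will work with the complex variables $a_i=q_i+\imath p_i$, on which $J$ acts as
multiplication by $-\imath$. For a Hermitian matrix $H$, the Hamiltonian
$\frac14a^\dagger Ha$ gives $\dot a=-\imath Ha$. Time averages of this system are
described by the matrix
\[
F_T=\frac1T\int_0^Te^{-\imath Ht}dt,
\]
which is normal and satisfies $\|F_T\|\leq1$. If $H$ is nonsingular, then
\begin{equation}\label{FT}
F_T=\frac{1}{\imath T}(I-e^{-\imath HT})H^{-1}.
\end{equation}
Also, $F_T=0$ if and only if every eigenvalue of $H$ is a nonzero integer
multiple of $2\pi/T$.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $e_i$
is the $i$th coordinate vector, and $\one$ is the vector of ones. For an operator
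$X$ with adjoint $X^*$, we write $\re X=(X+X^*)/2$.

\section{Direct Coupling Distributed Observers with Bounded Couplings}
\label{sec:model}
The plant is one oscillator with zero Hamiltonian, so that $A_p=0$ in the
notation of \cite{PH17}. Its vector of observables is $x_p$, and its output is
scaled so that
\begin{equation}\label{plant}
z_p=\alpha^Tx_p,\quad \alpha\in\rbb^2,\quad\|\alpha\|=1.
\end{equation}
The observer has $N\geq2$ elements with variables $x_{oi}=(q_i,p_i)^T$, placed at
the vertices $1,\ldots,N$ of a connected undirected graph $G$. The \emph{chain}
is the graph with edges $\{i,i+1\}$. Let $d_i$ be the distance from vertex $1$ to
vertex $i$, and put
\[
D=\max_id_i,\qquad \bar d=\frac1N\sum_id_i.
\]

The NDPA supplies the coupling Hamiltonian $z_p\beta^Tx_{o1}$, where
$\beta\in\rbb^2$. Hence $\dot x_p=2J\alpha\beta^Tx_{o1}$, and $z_p$ is constant
because $\alpha^TJ\alpha=0$. The same coupling adds the term $\imath hz_p$ to
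$\dot a_1$, where $h=-2(\beta_1+\imath\beta_2)$.

Element $i$ has detuning $\omega_i\in\rbb$ and one mirror of coupling rate
$\kappa_{ij}\geq0$ for each neighbor $j$. Apart from the plant term, its
equations are
\begin{align*}
da_i&=-2\imath\omega_ia_idt-\sum_j\Big(\frac{\kappa_{ij}}2a_idt
+\sqrt{\kappa_{ij}}\,dB^{\rm in}_{ij}\Big),\\
dB^{\rm out}_{ij}&=\sqrt{\kappa_{ij}}\,a_idt+dB^{\rm in}_{ij}.
\end{align*}
Each edge $\{i,j\}$ with $i<j$ carries the two-way link of \cite{PH17}, namely
$B^{\rm in}_{ji}=-B^{\rm out}_{ij}$ and $B^{\rm in}_{ij}=B^{\rm out}_{ji}$.
Solving these relations on each edge gives
\begin{align*}
dB^{\rm in}_{ij}&=\tfrac12(\sqrt{\kappa_{ji}}\,a_j-\sqrt{\kappa_{ij}}\,a_i)dt,\\
dB^{\rm in}_{ji}&=-\tfrac12(\sqrt{\kappa_{ji}}\,a_j+\sqrt{\kappa_{ij}}\,a_i)dt.
\end{align*}
The damping terms then cancel, and the observer takes the form
\begin{equation}\label{observer}
\dot a=-\imath Ha+\imath he_1z_p,\qquad z_{oi}=\re(c_ia_i).
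\end{equation}
Here $H$ is Hermitian, $H_{ii}=2\omega_i$, and
$H_{ji}=\frac{\imath}{2}\sqrt{\kappa_{ij}\kappa_{ji}}$ on an edge with $i<j$. The
output is $z_{oi}=C_{oi}x_{oi}$ for a real row vector $C_{oi}$ of norm $|c_i|$.
The observer of \cite{PH17} has $|c_i|=1$.

\begin{definition}\label{D1}
Let $\kappa,g>0$. An observer (\ref{observer}) with $H$ Hermitian is
\emph{admissible} on $G$ if $|h|\leq g$, $|c_i|\leq1$ for all $i$, and there are
rates $\kappa_{ij}\geq0$, vanishing off the edges of $G$, such that
\begin{equation}\label{mirrors}
|H_{ij}|=\tfrac12\sqrt{\kappa_{ij}\kappa_{ji}}\ \ (i\neq j),\qquad
\sum_j\kappa_{ij}\leq\kappa\ \ \mbox{for all }i.
\end{equation}
\end{definition}

The sum in (\ref{mirrors}) is the linewidth of element $i$. The definition leaves
the detunings and the phases of the $H_{ij}$ free, which only strengthens our
lower bounds. Our constructions use just the edges of a tree. On a tree, local
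changes of variables $a_i\mapsto e^{\imath\theta_i}a_i$ give the $H_{ij}$ any
desired phases, so the links described above suffice.

\begin{lemma}\label{L1}
Let $H$ be Hermitian with off-diagonal entries supported on the edges of $G$. Let
$W$ have zero diagonal and $W_{ij}=|H_{ij}|$ for $i\neq j$. Then rates satisfying
(\ref{mirrors}) exist if and only if $\|W\|\leq\kappa/2$.
\end{lemma}

\begin{proof}
If (\ref{mirrors}) holds, then for real $x$,
\[
|x^TWx|\leq\frac14\sum_{i\neq j}(\kappa_{ij}x_i^2+\kappa_{ji}x_j^2)
\leq\frac\kappa2\|x\|^2.
\]
Conversely, applying the Perron--Frobenius theorem to each irreducible block of
$W$ gives a positive vector $\phi$ with $W\phi\leq\|W\|\phi$ entrywise. We may
then take $\kappa_{ij}=2W_{ij}\phi_j/\phi_i$.
\end{proof}

The solution of (\ref{observer}) is $a(t)=e^{-\imath Ht}a(0)+r(t)z_p$, where
\begin{equation}\label{response}
\dot r=-\imath Hr+\imath he_1,\qquad r(0)=0.
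\end{equation}
Consequently,
\begin{align*}
\frac1T\int_0^T(z_{oi}-z_p)dt&=\delta_i(T)z_p+\re\big(c_ie_i^TF_Ta(0)\big),\\
\delta_i(T)&=\frac1T\int_0^T\re(c_ir_i(t))dt-1.
\end{align*}
We measure this error by the norm $\varepsilon_i(T)$ of its vector of real
coefficients:
\[
\varepsilon_i(T)^2=\delta_i(T)^2+|c_i|^2\|F_Te_i\|^2.
\]
This is also the mean square error when the observer starts in the vacuum state
and $\langle z_p^2\rangle=1$. For the network as a whole, we put
\[
\mathcal E(T)^2=\frac1N\sum_i\varepsilon_i(T)^2,\qquad
\mathcal J=\int_0^\infty\mathcal E(T)^2dT.
\]

\begin{definition}\label{D2}
The observer achieves \emph{time-averaged consensus convergence} if
$\varepsilon_i(T)\to0$ as $T\to\infty$ for all $i$. It achieves \emph{exact
consensus at time $T$} if $\varepsilon_i(T)=0$ for all $i$.
\end{definition}

The first of these properties is the one proved in \cite{PH17}. In both of our
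constructions, $H$ will be nonsingular and
\begin{equation}\label{gain}
v=hH^{-1}e_1,\qquad |v_i|\geq1,\qquad c_i=1/v_i.
\end{equation}
In this case $r(t)=v-e^{-\imath Ht}v$, and hence
\begin{gather}
z_{oi}(t)-z_p=\re\big(c_ie_i^Te^{-\imath Ht}(a(0)-vz_p)\big),\label{zerr}\\
\varepsilon_i(T)^2\leq|(F_Tv)_i/v_i|^2+\|F_Te_i\|^2.\label{epsbound}
\end{gather}

\section{Implementation of a Chain with Exact Consensus}\label{sec:chain}
We seek a tridiagonal matrix $H$ which has commensurate nonzero eigenvalues and
also satisfies (\ref{gain}). We begin with a standard factorization of a tree
Laplacian, allowing weights of either sign.

In a tree rooted at vertex $1$, let $i^-$ be the parent of $i$, and let
$\mathcal D_i$ consist of $i$ and its descendants. For a vector $u$, let
$u^{(i)}$ agree with $u$ on $\mathcal D_i$ and vanish elsewhere.

\begin{lemma}\label{L2}
Let $u$ be a positive vector and let the $w_i$ be nonzero real numbers. Define a
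symmetric matrix $L=L(u,w)$ by
\[
L_{ii}=\frac{1}{u_i^2}\Big(w_i+\sum_{k^-=i}w_k\Big),\quad
L_{i,i^-}=-\frac{w_i}{u_iu_{i^-}}\ \ (i\neq1),
\]
with zero entries between nonadjacent vertices. Then
\[
Lu=\frac{w_1}{u_1}e_1,\qquad L^{-1}=\sum_i\frac{1}{w_i}u^{(i)}u^{(i)T}.
\]
\end{lemma}

\begin{proof}
Define $Z$ by $(Zx)_1=x_1/u_1$ and $(Zx)_i=x_i/u_i-x_{i^-}/u_{i^-}$ for $i\neq1$.
Then $L=Z^T\diag(w)Z$ and $Zu^{(i)}=e_i$. Thus the columns of $Z^{-1}$ are the
vectors $u^{(i)}$, which gives the formula for $L^{-1}$. Since $u=u^{(1)}$, we
also have $Lu=w_1Z^Te_1=(w_1/u_1)e_1$.
\end{proof}

We next construct an auxiliary chain with an integer spectrum.

\begin{lemma}\label{L3}
For every $n\geq1$, there are a real symmetric tridiagonal $n\times n$ matrix
$H_0$ and a vector $y\in\rbb^n$ such that:

(i) the eigenvalues of $H_0$ are odd integers of modulus at most $2n-1$;

(ii) $H_0y$ is a multiple of $e_1$, and $0\leq(H_0^{-1})_{jk}\leq y_jy_k/n$ for
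all $j,k$;

(iii) $y_j\geq1$ for all $j$, and $\|y\|^2\leq\pi n/2$.
\end{lemma}

\begin{proof}
Let $b_j=\sqrt{j(2n-j)}$, and define $y$ by
\[
y_n=1,\qquad y_jy_{j+1}=n/b_j\quad(1\leq j<n).
\]
On the chain with $n$ vertices, put $H_0=L(y,w)$ with $w_j=(-1)^{j-1}n$. By
Lemma~\ref{L2}, $H_0y=(n/y_1)e_1$, and $(H_0^{-1})_{jk}$ equals $y_jy_k/n$ when
$\min\{j,k\}$ is odd and zero otherwise. This proves (ii).

The off-diagonal entries of $H_0$ are $\pm b_1,\ldots,\pm b_{n-1}$, and its
diagonal is $(0,\ldots,0,\pm n)$. The symmetric Sylvester--Kac matrix is the
$2n\times2n$ tridiagonal matrix with zero diagonal and off-diagonal entries
$b_1,\ldots,b_{2n-1}$. Its eigenvalues are $\pm1,\pm3,\ldots,\pm(2n-1)$; see
\cite{Kac47,CDEL04}. Since $b_{2n-j}=b_j$, it preserves each of the two subspaces
defined by $x_{2n+1-j}=\pm x_j$. Since $b_n=n$, its restriction to one of them is
$H_0$, up to conjugation by a diagonal matrix of signs. This proves (i).

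Part (iii) is clear for $n=1$, so let $n\geq2$. For $1\leq j<n$, put
$s_j=y_j/y_{j+1}$ and $\gamma_j=b_{j+1}/b_j$. Then $s_{n-1}=\gamma_{n-1}$, and
$s_js_{j+1}=\gamma_j$ for $j<n-1$. The sequence $\log b_j$ is concave and
increasing for $j\leq n$, so $\gamma_1\geq\cdots\geq\gamma_{n-1}\geq1$. Downward
induction now gives $1\leq s_j\leq\gamma_j$. Hence
$y_1\geq\cdots\geq y_n=1$, and
\[
y_{j+1}^2\leq\frac{n}{b_j},\qquad
y_1^2\leq\frac{n\gamma_1}{b_1}=\frac{2n\sqrt{n-1}}{2n-1}\leq\sqrt n.
\]
The function $\varphi(s)=(s(2n-s))^{-1/2}$ is convex, so
$1/b_j\leq\int_{j-1/2}^{j+1/2}\varphi$. Also $\varphi(s)\geq(2ns)^{-1/2}$, so
$1/\sqrt n\leq\int_0^{1/2}\varphi$. Adding these bounds, we obtain
$\|y\|^2\leq n\int_0^n\varphi=\pi n/2$.
\end{proof}

We now add one mode to this chain. The purpose is to let the first element store
a large amplitude, so that a weak plant coupling is enough. Take $n=N-1$ in
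Lemma~\ref{L3}, write $Y=\|y\|^2$, and put
\[
Q=\begin{bmatrix}H_0&0\\0&0\end{bmatrix}-\frac12I,\quad
\eta=\begin{bmatrix}y\\\sqrt{3Y}\end{bmatrix},\quad
Y_j=\sum_{k=j}^N\eta_k^2.
\]
Thus $Y_1=4Y$. The eigenvalues of $Q$ are odd multiples of $1/2$, and
\begin{equation}\label{Qnorm}
\|Q\|\leq2N,\qquad\|Q^{-1}\|\leq2.
\end{equation}
Define $\rho_1=\sqrt{Y_1}$ and $f_1=\rho_1\eta/Y_1$, and for $2\leq j\leq N$,
\begin{equation}\label{fj}
\rho_j=\eta_{j-1}\sqrt{\frac{Y_j}{Y_{j-1}}},\quad
f_j=\rho_j\Big(\frac{\eta^{(j)}}{Y_j}-\frac{e_{j-1}}{\eta_{j-1}}\Big).
\end{equation}
Here $\eta^{(j)}$ is $\eta$ with its first $j-1$ entries replaced by zero. Let
$U$ be the matrix with columns $f_1,\ldots,f_N$.

\begin{lemma}\label{L4}
The matrix $U$ is orthogonal and $U^TQU$ is tridiagonal. Furthermore, the vector
$v=U^TQ^{-1}\eta$ satisfies $|v_j|\geq\max\{1,\rho_j\}$ for all $j$.
\end{lemma}

\begin{proof}
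Since $Y_{j-1}=\eta_{j-1}^2+Y_j$, each $f_j$ is a unit vector. For $j\geq2$, the
vector $f_j$ is orthogonal to $\eta$ and is supported on $\{j-1,\ldots,N\}$. On
this set, each $f_i$ with $i<j$ is proportional to $\eta$. Hence $U$ is
orthogonal.

The span of $f_1,\ldots,f_j$ equals the span of $\eta,e_1,\ldots,e_{j-1}$. By
Lemma~\ref{L3}(ii) and the tridiagonal form of $H_0$, the matrix $Q+\frac12I$
maps this space into the span of $e_1,\ldots,e_j$. For $j<N$, the latter lies in
the span of $f_1,\ldots,f_{j+1}$. Thus $f_k^TQf_j=0$ for $k>j+1$, and by
symmetry $U^TQU$ is tridiagonal.

Now let $x=Q^{-1}\eta$. Then $x_N=-2\eta_N$. Since $\|H_0^{-1}\|\leq1$, the first
$n$ entries of $x$ form the vector
\[
(H_0-\tfrac12I)^{-1}y=\sum_{l=0}^\infty2^{-l}H_0^{-l-1}y.
\]
This vector has norm at most $2\sqrt Y$, and its entries are nonnegative by
Lemma~\ref{L3}(ii). Therefore, for every $j$,
\[
\eta^{(j)T}x\leq2Y-6Y=-Y_1.
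\]
Also $x_{j-1}\geq0$ for $2\leq j\leq N$. It follows that
\[
v_j=f_j^Tx\leq-\rho_jY_1/Y_j.
\]
The number $\rho_jY_1/Y_j$ is at least $\rho_j$. It equals $2\sqrt Y\geq1$ for
$j=1$, and it equals $\eta_{j-1}Y_1/\sqrt{Y_jY_{j-1}}\geq1$ for $j\geq2$.
\end{proof}

We can now specify the observer. Let
\begin{equation}\label{T0}
T_0=\max\Big\{\frac{16\pi N}{\kappa},\frac{32\sqrt N}{g}\Big\},\qquad
\Omega=\frac{4\pi}{T_0},
\end{equation}
and, with $v$ as in Lemma~\ref{L4}, put
\begin{equation}\label{chain}
H=\Omega U^TQU,\quad h=2\Omega\sqrt Y,\quad c_j=1/v_j.
\end{equation}
Since $Ue_1=\eta/(2\sqrt Y)$, we have $hH^{-1}e_1=v$, and so (\ref{gain}) holds.

We first check admissibility. By Lemma~\ref{L3}(iii),
\[
h\leq4\pi\sqrt{2\pi N}/T_0\leq32\sqrt N/T_0\leq g.
\]
With $S=\diag((-1)^j)$, the off-diagonal part of $H$ is $\frac12(H-SHS)$. It is
conjugate to $W$ by a diagonal matrix of signs. Hence (\ref{Qnorm}) gives
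\[
\|W\|\leq\|H\|\leq2N\Omega\leq\kappa/2,
\]
and Lemma~\ref{L1} provides the mirror rates. This also shows that
$|H_{ii}|\leq\kappa/2$, so no large detunings are needed.

The eigenvalues of $H$ are odd multiples of $\Omega/2=2\pi/T_0$. Therefore the
integral of $e^{-\imath Ht}$ over any interval of length $T_0$ vanishes. By
(\ref{zerr}), so does the integral of $z_{oi}(t)-z_p$.

It remains to bound the error of each element at other averaging times. By
(\ref{FT}),
\[
F_Tv=\frac{U^T\xi}{\imath\Omega T},\qquad
\xi=(I-e^{-\imath\Omega TQ})Q^{-2}\eta.
\]
The first $n$ entries of $\xi$ form the vector $H_0^{-1}\zeta$, where
\[
\zeta=\big(I-e^{-\imath\Omega T(H_0-\frac12I)}\big)H_0(H_0-\tfrac12I)^{-2}y.
\]
We have $|k|/(k-\frac12)^2\leq4$ for every odd integer $k$, and so
$\|\zeta\|\leq8\sqrt Y$. Lemma~\ref{L3} and the Cauchy--Schwarz inequality give
\[
|\xi_j|\leq y_j\sqrt Y\|\zeta\|/n\leq4\pi\eta_j\qquad(j\leq n).
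\]
Also $|\xi_N|\leq8\eta_N\leq4\pi\eta_N$. From the definition of $f_j$ and
Lemma~\ref{L4}, we obtain $|f_j^T\xi|\leq8\pi\rho_j\leq8\pi|v_j|$. Hence
\[
\Big|\frac{(F_Tv)_j}{v_j}\Big|\leq\frac{2T_0}{T},\qquad
\|F_T\|\leq\frac{4}{\Omega T}=\frac{T_0}{\pi T},
\]
where the second bound uses (\ref{FT}) and (\ref{Qnorm}). Substituting these
bounds into (\ref{epsbound}) completes the proof of our main result.

\begin{theorem}\label{T1}
Consider the plant (\ref{plant}) with $A_p=0$. Let $N\geq2$ and $\kappa,g>0$, and
let $T_0$ be given by (\ref{T0}). Then the observer (\ref{observer}),
(\ref{chain}) is admissible on the chain, and it satisfies the operator identity
\[
\frac1{T_0}\int_t^{t+T_0}z_{oi}(s)ds=z_p
\]
for all $t\geq0$ and all $i$. Moreover, $\varepsilon_i(T)\leq3T_0/T$ for all
$T>0$ and all $i$. In particular, it achieves both exact consensus at time $T_0$
and time-averaged consensus convergence.
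\end{theorem}

\section{Implementation on an Arbitrary Network}\label{sec:network}
We now let $G$ be any connected graph. Fix a spanning tree of shortest paths from
vertex $1$, so that vertex $i$ has depth $d_i$. We assign to each element a time
scale
\begin{equation}\label{ti}
t_i=\frac{32\bar d+16d_i}{\kappa}+\frac{3\sqrt N}{g}.
\end{equation}
These increase by $\Delta=16/\kappa$ from parent to child. Since
$\bar d\geq1/2$, we have $t_i\geq\Delta$. Their mean is
\[
\bar t=48\bar d/\kappa+3\sqrt N/g\leq\tfrac32t_1.
\]
Next define
\begin{gather*}
M_1=2\sum_{k=1}^N\sqrt{t_k/t_1},\qquad
M_i=\sum_{k\in\mathcal D_i}\sqrt{t_k/t_i}\ \ (i\neq1),\\
m_i=M_i-\sum_{k^-=i}M_k.
\end{gather*}
Thus $M_i=\sum_{k\in\mathcal D_i}m_k$. By concavity,
$M_1\leq2N\sqrt{\bar t/t_1}\leq3N$.

We claim that
\begin{equation}\label{mass}
m_i\geq\max\{1,\ 4M_i/(\kappa t_i)\}\quad\mbox{for all }i.
\end{equation}
Indeed, put $\theta_i=\sqrt{t_i/(t_i+\Delta)}$. For $i\neq1$, we have
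$\sum_{k^-=i}M_k=\theta_i(M_i-1)$, and so
\[
m_i=1+(1-\theta_i)(M_i-1)\geq\max\{1,(1-\theta_i)M_i\}.
\]
Here $1-\theta_i\geq(1-\theta_i^2)/2\geq\Delta/(4t_i)=4/(\kappa t_i)$. At the
root, $\sum_{k^-=1}M_k=\theta_1(M_1/2-1)$. Hence $m_1\geq M_1/2\geq1$, while
$4/(\kappa t_1)\leq1/4$. This proves (\ref{mass}).

Using the matrix of Lemma~\ref{L2}, we define the observer by
\begin{equation}\label{network}
\begin{gathered}
v_i=\sqrt{m_i},\qquad w_i=(-1)^{d_i}M_i/t_i,\\
H=L(v,w),\qquad h=w_1/v_1,\qquad c_i=1/v_i.
\end{gathered}
\end{equation}
Lemma~\ref{L2} and (\ref{mass}) show that (\ref{gain}) holds. Also,
\[
h\leq\sqrt{2M_1}/t_1\leq\sqrt{6N}/t_1\leq g.
\]
On the tree edges, take the rates
\[
\kappa_{i,i^-}=2|w_i|/m_i,\qquad\kappa_{i^-,i}=2|w_i|/m_{i^-},
\]
and take zero rates on all other edges. These give the required values of
$|H_{ij}|$, and
\[
\sum_j\kappa_{ij}\leq\frac2{m_i}\Big(|w_i|+\sum_{k^-=i}|w_k|\Big)
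\leq\frac{4M_i}{m_it_i}\leq\kappa.
\]
Thus the observer is admissible, and again $|H_{ii}|\leq\kappa/2$.

The next lemma shows the effect of the alternating signs in (\ref{network}). For
$s\geq0$, let $\Pi_s$ be the projection onto the coordinates $k$ with $t_k>s$.

\begin{lemma}\label{L5}
For every $x\in\cbb^N$, the matrix $H$ in (\ref{network}) satisfies
\[
\|H^{-1}x\|\leq\int_0^\infty\|\Pi_sx\|ds.
\]
\end{lemma}

\begin{proof}
Put $P_k=v^{(k)}v^{(k)T}/M_k$ and
$K_i=\sum_{k\in\mathcal D_i}(-1)^{d_k}P_k$. We apply Lemma~\ref{L2} to the
subtree $\mathcal D_i$ with the weights $(-1)^{d_k}M_k$. It shows that on the
coordinates in $\mathcal D_i$, the matrix $K_i$ is the inverse of a symmetric
matrix $S+A$. Here $A$ is supported on the tree edges, and $S$ is diagonal with
\[
S_{kk}=\frac{(-1)^{d_k}}{m_k}\Big(M_k-\sum_{l^-=k}M_l\Big)=(-1)^{d_k}.
\]
Every tree edge joins depths of opposite parity, so $SA=-AS$. Hence
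$(S+A)^2=I+A^2\geq I$, and $\|K_i\|\leq1$.

Now let $K(s)=\sum_{t_k>s}(-1)^{d_k}P_k$. The set $\{k:t_k>s\}$ is a disjoint
union of sets $\mathcal D_i$, so $K(s)$ is a sum of matrices $K_i$ acting on
disjoint sets of coordinates. Therefore $\|K(s)x\|\leq\|\Pi_sx\|$. Finally,
Lemma~\ref{L2} gives
\[
H^{-1}=\sum_k(-1)^{d_k}t_kP_k=\int_0^\infty K(s)ds,
\]
and the result follows.
\end{proof}

We now estimate the error. By (\ref{epsbound}) and $v_i\geq1$,
\begin{equation}\label{Ebound}
N\mathcal E(T)^2\leq\|F_Tv\|^2+\sum_i\|F_Te_i\|^2.
\end{equation}
Since $\|v\|^2=M_1\leq3N$, this gives $\mathcal E(T)\leq2\|F_T\|$.
Lemma~\ref{L5} implies $\|H^{-1}\|\leq\max_kt_k$. Hence, by (\ref{FT}),
\[
\mathcal E(T)\leq\frac4T\max_kt_k
\leq\frac4T\Big(\frac{48D}{\kappa}+\frac{3\sqrt N}{g}\Big).
\]

To bound $\mathcal J$, fix $x\in\cbb^N$ and put $\psi(s)=\|\Pi_sx\|$, so that
$\int_0^\infty\psi^2=\sum_kt_k|x_k|^2$. Write $x=(I-\Pi_T)x+\Pi_Tx$. We apply
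(\ref{FT}) and Lemma~\ref{L5} to the first term, noting that
$\Pi_s(I-\Pi_T)=0$ for $s\geq T$. We apply $\|F_T\|\leq1$ to the second term.
This gives
\[
\|F_Tx\|\leq\frac2T\int_0^T\psi(s)ds+\psi(T).
\]
Hardy's inequality \cite[Theorem 327]{HLP52} states that the $L^2(0,\infty)$ norm
of $T\mapsto\frac1T\int_0^T\psi$ is at most twice that of $\psi$. Therefore
\begin{equation}\label{hardy}
\int_0^\infty\|F_Tx\|^2dT\leq25\sum_kt_k|x_k|^2.
\end{equation}
To use this with $x=v$, set $t_{1^-}=0$ and compute
\begin{align*}
\sum_kt_km_k&=\sum_i(t_i-t_{i^-})M_i\\
&=\sum_k\sqrt{t_k}\Big(\sqrt{t_1}
+\sum_{i:\,k\in\mathcal D_i}\frac{t_i-t_{i^-}}{\sqrt{t_i}}\Big)\\
&\leq\sum_k\sqrt{t_k}\Big(\sqrt{t_k}+\int_0^{t_k}\frac{ds}{\sqrt s}\Big)
=3N\bar t.
\end{align*}
Applying (\ref{hardy}) to each term of (\ref{Ebound}), we find that
$N\mathcal J\leq25(3N\bar t+N\bar t)$, that is, $\mathcal J\leq100\bar t$. These
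estimates prove the following theorem.

\begin{theorem}\label{T2}
Consider the plant (\ref{plant}) with $A_p=0$. Let $G$ be any connected graph
with $N\geq2$ vertices, and let $\kappa,g>0$. Then the observer (\ref{observer}),
(\ref{network}) is admissible on $G$ and achieves time-averaged consensus
convergence. It satisfies
\begin{align*}
\mathcal E(T)&\leq\frac{12}{T}\Big(\frac{16D}{\kappa}+\frac{\sqrt N}{g}\Big)
\quad\mbox{for all }T>0,\\
\mathcal J&\leq300\Big(\frac{16\bar d}{\kappa}+\frac{\sqrt N}{g}\Big).
\end{align*}
\end{theorem}

\begin{remark}\label{R1}
A time linear in $N$ can also be obtained with $|c_i|=1$, exactly as in
\cite{PH17}. In (\ref{network}), take instead $m_i=1$, $M_i=|\mathcal D_i|$ and
$t_i=\tau=\max\{4N/\kappa,N/g\}$ for all $i$. Then (\ref{mass}) holds and
$h=N/\tau\leq g$, so the observer is admissible. The proof of Lemma~\ref{L5}
gives $\|H^{-1}\|\leq\tau$, and (\ref{Ebound}) gives $\mathcal E(T)\leq3\tau/T$
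on every connected graph.
\end{remark}

\section{Limits on the Speed of Consensus}\label{sec:limits}
In this section we assume that $g\leq\kappa$, and we consider an arbitrary
admissible observer. The matrix $H$ may now be singular.

The first limit comes from the strength of the drive. By (\ref{response}),
$\|r(t)\|\leq gt$. Since $|c_i|\leq1$, the vector $\delta(T)$ with entries
$\delta_i(T)$ satisfies $\|\one+\delta(T)\|\leq gT/2$. Hence
\begin{equation}\label{energy}
\mathcal E(T)\geq\frac{\|\delta(T)\|}{\sqrt N}\geq1-\frac{gT}{2\sqrt N}.
\end{equation}
Squaring and integrating over $0<T<2\sqrt N/g$ gives
$\mathcal J\geq2\sqrt N/(3g)$.

The second limit comes from the speed of propagation. Let $X=\diag(3^{d_i})$,
$\tilde r=Xr$ and $\tilde H=XHX^{-1}$. Then
$\dot{\tilde r}=-\imath\tilde H\tilde r+\imath he_1$. Since $|d_i-d_j|\leq1$ on
every edge, the entries of $(\tilde H-\tilde H^\dagger)/(2\imath)$ are bounded in
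modulus by those of $\frac43W$. By Lemma~\ref{L1}, this matrix has norm at most
$2\kappa/3$. Gr\"onwall's inequality then gives
\[
\|\tilde r(t)\|\leq\frac{3g}{2\kappa}\big(e^{2\kappa t/3}-1\big).
\]
Suppose that $d_i\geq1$ and $t\leq d_i/\kappa$. Using $e^{2/3}<2$ and
$2^d-1\leq3^{d-1}$ for integers $d\geq1$, we obtain
\[
|r_i(t)|\leq\tfrac32(2^{d_i}-1)3^{-d_i}\leq\tfrac12.
\]
Therefore
\begin{equation}\label{cone}
\varepsilon_i(T)\geq|\delta_i(T)|\geq\tfrac12\quad
\mbox{for }0<T\leq d_i/\kappa,
\end{equation}
and hence $\mathcal J\geq\bar d/(4\kappa)$.

Exact consensus on the chain permits sharper constants. Suppose that it holds at
time $T$. Since $\delta_i(T)=0$, every $c_i$ is nonzero, and so $F_T=0$. Thus the
eigenvalues of $H$ are nonzero integer multiples of $2\pi/T$. The average of $r$
over $[0,T]$ is then $v=hH^{-1}e_1$, so $\re(c_iv_i)=1$ and $|v_i|\geq1$. It
follows that
\[
\sqrt N\leq\|v\|\leq gT/(2\pi).
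\]
Also, Cramer's rule for $v_N$ gives
\[
|\det H|\leq g\prod_{i=1}^{N-1}|H_{i,i+1}|
\leq\frac{g\kappa(\kappa/2)^{N-2}}{2^{N-1}}\leq8\Big(\frac\kappa4\Big)^N.
\]
Here we used $\sqrt{\kappa_{i,i-1}\kappa_{i,i+1}}\leq\kappa/2$ at the interior
vertices. No entry $H_{i,i+1}$ can vanish, so the tridiagonal matrix $H$ has
distinct eigenvalues. The $k$th smallest of their moduli is therefore at least
$\pi k/T$. For $N\geq11$, Stirling's bound gives $N!\geq8(N/e)^N$, and so
\[
|\det H|\geq(\pi/T)^NN!\geq8\big(\pi N/(eT)\big)^N.
\]
Comparing the two bounds on $|\det H|$ yields $T\geq4\pi N/(e\kappa)$.

Finally, we examine the observer of \cite[Theorem 1]{PH17}. It is specified by
numbers $\mu_1,\ldots,\mu_N>0$, with $\beta=-\mu_1\alpha$,
$H_{i,i-1}=2\imath\mu_i$ and $\omega_i=\mu_i+\mu_{i+1}$, where $\mu_{N+1}=0$. Its
output quadratures turn through a right angle from each element to the next.
After local rotations which undo these turns, we have $c_i=1$, $h=2\mu_1$,
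$hH^{-1}e_1=\one$, and $H$ is the real positive definite matrix with
\[
x^THx=2\mu_1x_1^2+\sum_{i=2}^N2\mu_i(x_i-x_{i-1})^2.
\]
Admissibility requires $2\mu_1\leq g$, and $2\mu_i\leq\kappa/2$ for $i\geq2$.

We use the inequality $1-(\sin s)/s\leq2s/(1+s)$ for $s>0$. To verify it, bound
the left side by $s^2/6$ on $(0,1]$, by $1$ on $[1,\pi]$, and by $1+1/\pi$ on
$[\pi,\infty)$. The spectral theorem now gives
\begin{align*}
\sum_i(1+\delta_i(T))&=\one^T\big(I-(TH)^{-1}\sin(TH)\big)\one\\
&\leq2\,\one^TTH(I+TH)^{-1}\one\\
&=2\min_{x\in\rbb^N}\big(\|\one-x\|^2+Tx^THx\big).
\end{align*}
Taking $x=\one$ shows that the minimum is at most $gT$. Taking
$x_i=\min\{1,(i-1)/\ell\}$ with $\ell=\lceil\sqrt{\kappa T/2}\,\rceil$ shows that
it is at most $\ell+\kappa T/(2\ell)\leq1+\sqrt{2\kappa T}$. Since
$\mathcal E(T)\geq-\frac1N\sum_i\delta_i(T)$, we conclude that
\begin{equation}\label{slow}
\mathcal E(T)\geq1-\frac2N\min\big\{gT,\ 1+\sqrt{2\kappa T}\big\}.
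\end{equation}
We collect the bounds of this section in the last theorem.

\begin{theorem}\label{T3}
Consider the plant (\ref{plant}) with $A_p=0$, and let $0<g\leq\kappa$.

(i) Every admissible observer on a connected graph with $N\geq2$ vertices has
$\max_i\varepsilon_i(T)\geq1/2$ for $0<T\leq\max\{D/\kappa,\sqrt N/g\}$, and
\[
\mathcal J\geq\max\Big\{\frac{\bar d}{4\kappa},\frac{2\sqrt N}{3g}\Big\}.
\]
Hence the observer of Theorem~\ref{T2} minimizes $\mathcal J$ to within an
absolute constant factor.

(ii) If $N\geq11$ and an admissible observer on the chain achieves exact
consensus at time $T$, then
\[
T\geq\max\Big\{\frac{4\pi N}{e\kappa},\frac{2\pi\sqrt N}{g}\Big\}
\geq\frac{T_0}{4e}.
\]

(iii) If $N\geq4$, then every admissible observer of the form given in
\cite[Theorem 1]{PH17} has $\mathcal E(T)\geq1/2$ for
\[
0<T\leq\max\Big\{\frac{(N-4)^2}{32\kappa},\frac{N}{4g}\Big\}.
\]
\end{theorem}

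\end{document}
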